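# Discrete Flow Matching Can Outpace Every Discrete Diffusion: A Step-Complexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaul et al. (2024) decoupled the probability path of a discrete generative model from its velocity, and proposed choosing the velocity by minimizing a kinetic energy. We ask whether this freedom reduces the number of sampling steps. We study their sampler, with exact posteriors, on weighted dictionaries of up to $e^H$ random sequences of length $D$. For $\sqrt D\le H\le D/\mathrm{polylog}\,D$, the kinetic optimal velocity on the uniform mixture path reaches vanishing total variation error in $\tilde O(H^{3/2}/\sqrt D)$ steps. Every discrete diffusion needs $\Omega(H)$ steps, whatever its noising process, state space or schedule. The speedup is quadratic at $H=\sqrt D$. We also prove that no other velocity, corrector or schedule improves the kinetic optimal rate by more than logarithmic factors on the standard mixture or metric-induced paths. Finally, the speedup disappears when $H$ is proportional to $D$: every fixed piecewise analytic path then needs $\tilde\Omega(D)$ steps, with any generating velocity. All lower bounds concern the law of the final sample.

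## 1 Introduction

A discrete diffusion model generates by reversing a tokenwise Markov noising process (Austin et al., 2021; Campbell et al., 2022). The noising process determines both the intermediate distributions and the transitions between them. Discrete Flow Matching treats these as separate choices (Campbell et al., 2024; Gat et al., 2024). Shaul et al. (2024) gave closed-form kinetic optimal velocities for arbitrary paths, and observed that the velocity matters when few network evaluations are available.

This leaves three questions. Does the larger design space contain samplers that are faster than every diffusion? Does minimizing kinetic energy find the fastest velocity? Can some path and velocity beat the $D$ steps of autoregression on all targets?

We answer these questions for the factorized-posterior sampler of Shaul et al. Our contributions are:

1. The kinetic optimal velocity samples random dictionaries of complexity $H$ in $\tilde O(H^{3/2}/\sqrt D)$ steps (Theorem 1). The schedule does not depend on the dictionary or its weights.
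2. Every diffusion needs $\Omega(H)$ steps on the same class (Theorem 2). To our knowledge, this gives the first polynomial separation between discrete flows and all discrete diffusions.
3. The rate $H^{3/2}/\sqrt D$ is optimal, up to logarithms, over all velocities, correctors and schedules on the standard mixture and metric-induced paths (Theorem 3).
4. No fixed piecewise analytic path gives more than a polylogarithmic worst-case speedup over autoregression, with any generating velocity (Theorem 4).

## 2 Background: Discrete Flow Matching

The target is a distribution $q$ on $\mathcal T^D$, where $\mathcal T=[K]$ and $K\ge2$ is fixed. We write $U$ and $\nu_\circ$ for the uniform laws on $\mathcal T^D$ and $\mathcal T$, and set $L=\log D$. Limits are taken as $D\to\infty$. Constants $c,C>0$ may depend on $K$, and on the path when one is fixed. A quantity is *negligible* if it is $O(D^{-A})$ for every $A$.

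**Probability paths.** Let $\mathcal X\supseteq\mathcal T$ be a finite set of token states. A conditional path is a family of distributions $p_t(\cdot|y)$ on $\mathcal X$, indexed by $y\in\mathcal T$. It is independent of $y$ at $t=0$ and equals $\delta_y$ at $t=1$. Tokens are corrupted independently. The main examples are

$$p_t(x|y)=(1-\kappa_t(y))\,p(x)+\kappa_t(y)\,\delta_y(x)\qquad\blacktriangleright\text{ Mixture path}$$

$$p_t(x|y)\propto\exp(-\beta_t\,\mathrm{dist}(x,y))\qquad\blacktriangleright\text{ Metric-induced path}$$

The *mask path* is the mixture path with a token-independent scheduler whose source $p$ is a point mass at an extra state.

**Designs.** An $N$-step *design* consists of channels $p_n(x|y)$, $0\le n\le N$, with these boundary conditions, and of transition kernels $P_n(x'|x,y)$. The kernel $P_n$ only leads to states that are possible under $p_{n+1}$ for some token. A design is *on* a path if $p_n=p_{t_n}$ for some times $t_n$, which need not increase. We use two further conditions:

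$$\sum_xP_n(x'|x,y)\,p_n(x|y)=p_{n+1}(x'|y)\qquad\blacktriangleright\text{ Consistent design}$$

$$P_n(x'|x,y)\,p_n(x|y)=Q_n(x|x')\,p_{n+1}(x'|y)\qquad\blacktriangleright\text{ Diffusion design}$$

Here $Q_n$ is a noising kernel that does not depend on $y$. Integrating any generating conditional velocity over a step gives a consistent design. Euler approximations of velocities also give designs, which need not be consistent.

**Sampling through the factorized posterior.** Let $m_n^i(\cdot|x)$ be the exact posterior of the $i$-th clean token, given the whole state $x$, under the target $q$ and the channel $p_n$. The sampler starts from the source. At each step it does the following, independently over $i$:

> 1) Draw $Y^i\sim m_n^i(\cdot|X_n)$.
>
> 2) Draw $X_{n+1}^i\sim P_n(\cdot|X_n^i,Y^i)$.

Each step costs one network evaluation. We write $\hat q$ for the law of $X_N$.

**The kinetic optimal velocity.** For the uniform mixture path $p_t(x|y)=(1-t)/K+t\,\delta_y(x)$, Shaul et al. show that the kinetic optimal velocity is that of Gat et al.,

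$$u_t(x',x|y)=\frac{\delta_y(x')-\delta_x(x')}{1-t}.$$

Its Euler step is consistent:

$$P_n(\cdot|x,y)=(1-\alpha_n)\delta_x+\alpha_n\delta_y,\qquad \alpha_n=\frac{t_{n+1}-t_n}{1-t_n}.\tag{1}$$

## 3 Step complexity on random dictionaries

A *dictionary target of complexity $H$* has the form

$$q=q_0U+\sum_{j=1}^Jq_j\delta_{c_j},\qquad J\le e^H,\qquad \max_{j\ge1}q_j\le e^{-H/2}.\tag{2}$$

The *words* $c_j$ are independent and uniform in $\mathcal T^D$, and the weights are otherwise arbitrary. We call $U$ the *background*. The error of a design is

$$\mathrm{err}_H=\sup_{(q_j):\,q_0>0}\ \mathbb E_{(c_j)}\,\mathrm{TV}(q,\hat q).$$

The design may depend on $D$ and $H$. It has access to the target through the exact posterior. The condition $q_0>0$ ensures that this posterior is defined at every reachable state. Our upper bound also holds when $q_0=0$.

All our lower bounds use one family of targets. Half of its mass is background. The other half follows a Zipf–Mandelbrot law, in which the word of rank $j$ has weight roughly proportional to $1/(j+j_0)$. With too few steps, the sampler almost never outputs a word.

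## 4 Kinetic optimal velocities are faster than diffusion

**Theorem 1.** *Let $\sqrt D\le H\le D/L^{80}$. There is a schedule, depending only on $K,D,H$, with*

$$N=O\big(H^{3/2}D^{-1/2}L^{56}\big)$$

*steps for which the kinetic optimal design (1) has $\mathrm{err}_H=o(1)$.*

**Theorem 2.** *Let $L^2\le H\le D/8$. Every $N$-step diffusion design satisfies*

$$\mathrm{err}_H\ge\tfrac12-C(N/H)^{1/5}-o(1).$$

*The constant depends only on $K$. The state space may have any finite size, and the channels and kernels may differ between positions.*

Theorem 2 covers masked and uniform diffusion, their hybrids, and block decoding in any prescribed order. For $H=D^a$ with $1/2\le a<1$, the kinetic optimal flow is faster than all of them by a factor $D^{(1-a)/2-o(1)}$. At $H=\sqrt D$, it takes $\tilde O(D^{1/4})$ steps where diffusions need $\Omega(D^{1/2})$.

**Where the exponent comes from.** The following heuristic guides the proofs. Put

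$$\sigma=\sqrt{H/D}.$$

On the uniform path, words become identifiable at times $t\asymp\sigma$. There, changing one token moves a word's log-likelihood by about $\pm\sigma$, so a computed posterior becomes stale after $\sigma^{-2}$ changes. Uniform diffusion makes order $D$ changes in this period and needs $\sigma^2D=H$ evaluations. The kinetic optimal velocity makes order $\sigma D$ changes and needs $\sigma^3D=H^{3/2}/\sqrt D$.

The steps of Theorem 1 are too coarse to follow the final collapse of the posterior onto a word. We therefore compare the sampler with the exact process only until one word has posterior weight slightly above $\sigma$. We then prove that both processes finish at that word. The proofs are in Appendices A and B.

## 5 Limits of the design space

Call a path on $\mathcal X=\mathcal T$ *nondegenerate* if, after a change of time, it is continuous and for $t<1$ satisfies

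$$p_t>0,\qquad |p_t-p_0|\le Ct,\qquad \frac{p_t(x|x)\,p_t(x'|x')}{p_t(x'|x)\,p_t(x|x')}\ge1+ct\quad(x\ne x').\tag{3}$$

Metric-induced paths satisfy (3) with $t=\beta/(1+\beta)$. So do mixture paths with a positive source and continuous schedulers such that $\kappa_t(y)\asymp t$ and $\kappa_t(y)<1$ for $t<1$. These include the kinetic optimal schedulers of Shaul et al.

**Theorem 3.** *Fix a nondegenerate path and let $L^2\le H\le D/8$. Every design on this path with*

$$N\le H^{3/2}D^{-1/2}L^{-C}$$

*has $\mathrm{err}_H\ge\frac12-o(1)$. On the mask path, the same conclusion holds whenever $N\le HL^{-C}$.*

The kernels here are arbitrary. The theorem therefore allows any probability-advancing velocity, any amount of probability-preserving velocity or remasking, and either exact or Euler steps. Together with Theorem 1, it shows that the kinetic optimal velocity attains the best possible exponent among all these designs.

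Call a path *piecewise analytic* if $[0,1]$ is a finite union of closed intervals on each of which $t\mapsto p_t$ is real analytic.

**Theorem 4.** *Fix a piecewise analytic path on any finite state space. There is $\alpha>0$ such that every consistent design on this path with $N\le DL^{-C}$ has $\mathrm{err}_{\alpha D}\ge\frac12-o(1)$.*

The main difficulty in both theorems is that a corrector can make very many token changes, and might accumulate weak posterior signals over time. We rule this out by treating each token as a computation with bounded memory. The proofs are in Appendix C.

## 6 Related Work

**Step complexity of discrete diffusion.** Masked and uniform diffusion can be sampled in a number of steps nearly linear in the dual total correlation (Chen, Cong and Li, 2025; Lavenant and Zanella, 2025; Dmitriev et al., 2026b; Chen and Wang, 2026; Wainwright, 2026). That quantity is at most $H+1$ for the targets (2). Thus Theorem 2 is tight up to logarithms, and Theorem 1 improves polynomially on this $\tilde O(H)$ guarantee. Dmitriev et al. (2026a) prove a linear lower bound for uniform $\tau$-leaping in path-space KL. Such a bound does not by itself constrain the output law.

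**Random dictionaries and general algorithms.** Xun and Price (2026) and Chen and Wang (2026) use random empirical measures to prove query lower bounds with inexact oracles. Our targets are weighted versions of these. Chen and Wang also sample such measures with $\tilde O(\sqrt D)$ queries by locating a critical window. Chen, Chen and Chewi (2026) obtain square-root query complexity for general targets under Gaussian noise. These algorithms lie outside the sampler class studied here.

**The choice of velocity.** Changing transitions while preserving marginals goes back to DDIM (Song et al., 2021). Guo et al. (2026) minimize the number of token changes in discrete samplers. Our results connect token changes to the number of network evaluations.

**Borrowed techniques.** The behavior of Poisson weights under random tilting, used in (8), is classical in the theory of the random energy model (Derrida, 1981; Ruelle, 1987). Lemma C.1 adapts the collision and width-reduction argument for the coin problem (Brody and Verbin, 2010; Steinberger, 2013).

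## 7 Conclusion

Decoupling the velocity from the path can give a polynomial speedup that no noising process achieves with the same sampler. On random dictionaries, the kinetic optimal velocity attains the best exponent available on the standard paths. The gain requires redundancy in the data and vanishes when $H\asymp D$.

The upper bound is proved for the class (2), a fixed vocabulary and exact posteriors, and its logarithmic factors are not optimized. Theorems 3 and 4 leave open flows with position-dependent paths or with state spaces that grow with $D$.

## Appendix A: The kinetic optimal sampler

We prove Theorem 1. Set

$$\lambda=L^8,\qquad \omega=\lambda^4\sigma,\qquad h=\lambda^{-7}/H.$$

The hypotheses give $\sigma\le\lambda^{-5}$ and $\sigma\sqrt H\ge1$. Let $T$ be $C_1\sigma$ rounded up to a multiple of $h$, where $C_1$ is a large constant. The schedule is $0,h,2h,\dots,T,1$, which has $O(\sigma H\lambda^7)$ steps. *Grid times* are the multiples of $h$ in $[0,T]$.

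Give each position a clock of rate $1/(1-t)$. In the *exact process*, a position whose clock rings is redrawn from its current posterior marginal. By the marginalization theorem for flows (Gat et al., 2024), this process has the prescribed time marginals. The sampler is the same process with the posterior frozen at the last grid time.

**Notation.** Let $g(x,y)=K\delta_y(x)-1$. For $j\ge1$, put

$$S_j(x)=\sum_ig(x^i,c_j^i),\qquad \xi_j=S_j-(K-1)tD,\qquad v_j(t,x)=q_j\prod_i\big(1+t\,g(x^i,c_j^i)\big).$$

Set $v_0=q_0$, $\xi_0=0$, $Z=\sum_{j\ge0}v_j$, $w_j=v_j/Z$ and $w_{\max}=\max_{j\ge1}w_j$. The posterior marginals are

$$m^i=\nu^i+\sum_{j\ge1}w_j(\delta_{c_j^i}-\nu^i),\qquad \nu^i=(1-t)\nu_\circ+t\delta_{x^i}.$$

Let $b_t=K^{-1}\log\frac{1+(K-1)t}{1-t}$, so that $b_t=t(1+O(t))$ and $\dot b_t=1+O(t)$. For $j\ge1$,

$$\log\frac{v_j(t,x)}{v_j(t,x')}=b_t\big(S_j(x)-S_j(x')\big),\qquad \partial_t\log v_j=\dot b_t\,\xi_j.\tag{4}$$

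### A.1 Estimates at a fixed time

At time $t$, the exact process can be described by drawing a component $j_*\sim(q_j)_{j\ge0}$ and corrupting a sample from it. The conditional law of $j_*$ given the words and the state $X$ is $w$.

The joint law of the words and $X$ has density $Z$ with respect to the law $\mathbb U$ under which they are all independent and uniform. Under $\mathbb U$, the $v_j$ are independent with means $q_j$.

Since $Z$ is a function of the overlaps $S_j(X)$, the words are conditionally independent given $X$ and these overlaps. Each is uniform on a Hamming sphere, so

$$\mathbb E\big[\delta_{c_j^i}\,\big|\,X,(S_k)\big]=\nu^i+\frac{\xi_j}{(K-1)D}(\delta_{X^i}-\nu_\circ).\tag{5}$$

**Lemma A.1.** *There is $c_0>0$ such that at each fixed $t\le T$, outside an event of negligible probability:*

- (a) *$|S_j(X)|\le C\sigma D$ for all words, and $|S_j(c_k)|\le C\sigma D$ for all $j\ne k$.*
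- (b) *$Z\ge e^{-L^2}$ and $\sum_jw_je^{|\xi_j|/\sqrt D}\le e^{L^2}$.*
- (c) *Every word with $w_j\ge1/D$ satisfies $\sum_{k\ne j}\sup_{r\le T}v_k(r,X)\le e^{L^2}$.*
- (d) *If $w_{\max}\le1/2$, then $Z\le2e^{L^2}$.*
- (e) *If $w_{\max}\le\omega$, then $m^i(y)\ge1/(2K)$ for all $i,y$.*
- (f) *If $t\le c_0\sigma$, then $w_{\max}\le D^{-2}$. If $t\ge T/2$, then $w_j\ge1-D^{-2}$ for some $j\ge0$.*

*Proof.* Part (a) follows from Hoeffding's inequality and a union bound. For (b), use $\mathbb P(Z<z)\le z$ and $\mathbb Ee^{|\xi_{j_*}|/\sqrt D}\le C$.

Given $j_*$, the other words are independent of $X$. Since $|\partial_rv_k|\le CDv_k$, the sum in (c) for $j=j_*$ has mean at most $CD$. It therefore exceeds $e^{L^2}$ with negligible probability. This gives (d). The probability that (c) fails is at most $D$ times larger, because a violating word is $j_*$ with conditional probability at least $1/D$.

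For (e), condition on $X$ and the overlaps. By (5) and the first part of (a), $m^i(y)$ has mean $1/K+O(\sigma)$. Apply Hoeffding's inequality with $\sum_{j\ge1}w_j^2\le\omega\le1/\lambda$.

For $t\le c_0\sigma$ and $c_0$ small,

$$\mathbb E_{\mathbb U}\sum_{j\ge1}v_j^2\le e^{-H/2}(1+Kt^2)^D\le e^{-H/4}.\tag{6}$$

Hence $\mathbb P(w_{\max}>D^{-2},\,Z\ge e^{-L^2})\le D^4e^{L^2-H/4}$. Finally,

$$\mathbb E(1-w_{j_*})\le\sum_{j\ne k}\mathbb E_{\mathbb U}\sqrt{v_jv_k}\le(J+1)e^{-ct^2D}.$$

This is negligible for $t\ge T/2$ if $C_1$ is large. ∎

Call a state *typical* if (a)–(f) hold. Say that it has a *tie* if two words have weights at least $\omega/10$. Define

$$\Gamma_t=\mathbb P\big(j_*\ge1,\ |\log v_{j_*}|\le3L^2\big).$$

**Lemma A.2.** *For the exact process:*

- (i) *Both $\int_0^T\Gamma_t\,dt$ and $h\sum_{t\text{ in the grid}}\Gamma_t$ are at most $CL^3/(\sigma D)$.*
- (ii) *For $0<\theta\le1$, we have $\mathbb E\big[\sum_{j\ge1}\min(w_j,\theta)^2;\ w_{\max}\le\frac12\big]\le\theta\,\Gamma_t+\text{negligible}$.*
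- (iii) *The probability of a tie at some grid time is $O(1/L)$.*

*Proof.* (i) For $t\le c_0\sigma$, (6) gives $\Gamma_t\le e^{3L^2-H/4}$. Let $t\ge c_0\sigma$ and condition on $j_*=j\ge1$. Then $\log v_j$ is an affine function, with slope of order $\sigma$, of a binomial variable with variance of order $D$.

The event $|\log v_j|\le3L^2$ contains $O(L^2/\sigma)$ binomial values, so its probability is $O(L^2/\sqrt H)$. That probability is negligible unless the mean of $\log v_j$ is within $CL\sqrt H$ of zero. The mean increases at rate $(K-1)Db_t\asymp\sigma D$. The relevant times thus lie in an interval of length $CL\sqrt H/(\sigma D)$, which exceeds $h$. Multiply the two bounds and average over $j$.

(ii) The left side is at most $\mathbb E[\min(w_{j_*},\theta);\,j_*\ge1,\,w_{\max}\le\frac12]$. If $w_{j_*}\ge e^{-L^2}$, then (b) and (d) give $|\log v_{j_*}|\le3L^2$.

(iii) By (f), we may assume $t\ge c_0\sigma$. Let

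$$z_t=\mathbb P(j_*\ge1,\ \log v_{j_*}<-3L^2),\qquad \bar z_t=\max(z_t/2,\,e^{-L^2}).$$

Under $\mathbb U$, the sum of those $v_j$, $j\ge1$, that are below $e^{-3L^2}$ has mean $z_t$ and variance at most $e^{-3L^2}z_t$. Chebyshev's inequality and $\mathbb P(Z<z)\le z\,\mathbb U(Z<z)$ show that $\mathbb P(Z<\bar z_t)$ is negligible.

Within $2L^2\sqrt D$ of its mean, the binomial mass function changes by a bounded factor over $O(\sqrt D/L^2)$ consecutive values. Compare the $O(L^2/\sigma)$ values counted by $\Gamma_t$ with the $\sqrt D/L^2$ values just below them. Deviations beyond $L^2\sqrt D$ have probability at most $e^{-cL^4}$, so

$$\Gamma_t\le CL^4z_t/\sqrt H+e^{-cL^4}\le CL^4\bar z_t/\sqrt H.$$

At a typical state with a tie between $j$ and $k$, (b) and (c) give $|\log v_j|,|\log v_k|\le3L^2$. We also have $Z\le100\,\omega^{-2}v_jv_k/Z$. Changing measure to $\mathbb U$ and using independence gives, up to negligible terms,

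$$\mathbb P(\text{tie at }t)\le\frac{100\,\Gamma_t^2}{\omega^2\bar z_t}\le\frac{CL^4\,\Gamma_t}{\omega^2\sqrt H}.$$

By (i), the sum over the grid is at most $CL^7/(\lambda\sigma\sqrt H)\le C/L$. ∎

### A.2 Evolution of the weights

Start either process from a typical state at a grid time $s$. We stop it if more than $4TD$ clocks ring before $T$, which has negligible probability. Until then, (a) persists with a larger constant.

Let $\bar w_k(r)$ be the weights in use at time $r$, whether current or frozen. For $k\ge1$, write

$$S_k(X_t)=S_k(X_s)+A_k(t)+B_k(t),\qquad A_k(t)=\int_s^t\frac{(K-1)D}{1-r}\,\bar w_k(r)\,dr.$$

Put $A_0=B_0=0$. The drift of $S_k$ is $(1-r)^{-1}\big[\sum_{i,y}m^i(y)g(y,c_k^i)-S_k\big]$, where $m$ is the posterior in use. By (a), the remainder $B_k$ therefore has drift $O(\sigma D)$. Its jumps have size at most $K$ and total rate at most $2D$. For $|\theta|\le1$, it follows that

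$$\exp\big(\theta B_k(t)-C(|\theta|\sigma+\theta^2)D(t-s)\big)\quad\text{is a supermartingale.}\tag{7}$$

**Short windows.** Fix $\delta\in[h,\lambda^{-2}/H]$ and put

$$\zeta_k=\sup_{s\le t\le s+\delta}\frac{|B_k(t)|}{\sqrt{D\delta}},\qquad Y_k=1+\zeta_k+\frac{|\xi_k(s)|}{\sqrt D}.$$

The maximal inequality for (7), with $\theta=\pm2/\sqrt{D\delta}$, gives $\mathbb Ee^{\zeta_k}\le C$. By (b), outside a negligible event, $\sum_kw_k(s)e^{Y_k}\le e^{2L^2}$.

Since $\delta\sqrt D\le\delta H\le1$, (4) gives throughout the window

$$v_k(t,X_t)=v_k(s,X_s)\,e^{b_tA_k(t)+\epsilon_k(t)},\qquad |\epsilon_k(t)|\le C\sqrt{H\delta}\;Y_k.$$

Call $k$ *tame* if $Y_k\le6L^2$. Tame components have $|\epsilon_k|\le CL^2\sqrt{H\delta}=o(1)$. The others satisfy

$$\sum_{k\text{ not tame}}w_k(s)e^{|\epsilon_k|}\le\sum_{k\text{ not tame}}w_k(s)e^{Y_k/2}\le e^{-L^2}.$$

**Lemma A.3.** *Suppose that $w_{\max}(s)\le\omega$. Outside a negligible event, for all $t\in[s,s+h]$,*

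$$|w_k(t)-w_k(s)|\le C\lambda^{-3}w_k(s)+e_k,\qquad \sum_ke_k\le Ce^{-L^2}.$$

*In particular, $w_{\max}(t)\le2\omega$.*

*Proof.* Take $\delta=h$. Up to and including the first time that $w_{\max}$ reaches $2\omega$, we have $b_tA_k\le C\sigma D\omega h=C\lambda^{-3}$. Tame components have $|\epsilon_k|\le C\lambda^{-3}$. The stated estimate holds up to that time, and shows that the time does not occur in the window. ∎

**Lemma A.4.** *Suppose that $c_0\sigma\le s\le T/2$, that $w_1(s)\ge\omega$, and that there is no tie. Then, for either process, $w_1(T)\ge1-D^{-2}$ outside a negligible event.*

*Proof.* Take $\delta=\lambda^{-2}/H$. Word 1 is tame, since its weight is not negligible.

*The word takes over.* Consider $t\le s+\delta$. As long as $w_k\le w_1/2$ for all words $k\ge2$, we have $A_k\le A_1/2$. The short-window estimate then gives $w_k(t)/w_1(t)\le1/8$, so this condition holds throughout the window. Summing over all $k\ne1$, including the background, gives

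$$\frac{1-w_1(t)}{w_1(t)}\le\frac2\omega\,e^{-b_tA_1(t)/2}.$$

In particular $w_1\ge\omega/3$, and hence $b_tA_1(t)\ge c\lambda^4H(t-s)$. It follows that $1-w_1\le e^{-c\lambda^2}$ on $[s+\delta/10,\,s+\delta]$.

*The word stays dominant.* Put

$$G_k=\sup_{s\le t\le T}\exp\big(b_T|B_k(t)|-CH(t-s)\big).$$

Using (7) with $\theta=\pm2b_T$ gives $\mathbb EG_k\le C$. By (c), outside a negligible event,

$$G_1\le e^{L^2},\qquad \sum_{k\ne1}G_k\sup_{r\le T}v_k(r,X_s)\le e^{2L^2}.$$

By (b), $v_1(s,X_s)\ge e^{-2L^2}$ and $|\xi_1(s)|\le2L^2\sqrt D$.

Suppose that $t\in[s+\delta,T]$ is the first time in this interval with $1-w_1\ge D^{-2}$. Since $h=o(\delta)$, every $k\ne1$ has $A_1(t)-A_k(t)\ge0.8(K-1)D(t-s)$. By (4),

$$\log\frac{1-w_1(t)}{w_1(t)}\le5L^2+C(H+L^2\sqrt D)(t-s)+(K-1)D(t-s)\Big[\tfrac{1+o(1)}2(t-s)-0.8\,b_t\Big].$$

The bracket is at most $-t/4$. Also $Dt\ge c_0\sigma D\gg H+L^2\sqrt D$. The right side is therefore at most $5L^2-c\sigma D\delta\le5L^2-c\lambda^3$, a contradiction. ∎

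### A.3 Proof of Theorem 1

Stop both processes at the first grid time $s_*$ at which the state is atypical or $w_{\max}\ge\omega$. If there is no such time, put $s_*=T$. The relative entropy formula for jump processes and (e) bound the KL divergence between the stopped laws, averaged over the words, by

$$C\sum_{s\text{ in the grid}}\int_s^{s+h}\mathbb E\big[\|m(t)-m(s)\|^2;\ s<s_*\big]\,dt.$$

The expectation is under the exact process, and the norm is Euclidean on $\mathbb R^{D\times K}$. The squared norm is at most $2D$, so negligible events can be ignored.

Put $\tau=\sigma/\lambda$. For $j\ge1$ let $\chi_j=(w_j-\tau)_+$, and define $m^{\mathrm{lt}}=\sum_{j\ge1}\min(w_j,\tau)(\delta_{c_j}-\nu)$. Then

$$m(t)-m(s)=\Big(1-\sum_j\chi_j(t)\Big)\big(\nu(t)-\nu(s)\big)+\sum_j\big(\chi_j(t)-\chi_j(s)\big)\big(\delta_{c_j}-\nu(s)\big)+m^{\mathrm{lt}}(t)-m^{\mathrm{lt}}(s).$$

The first term has expected squared norm at most $C(\sigma^2Dh+Dh^2)\le C$.

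The second term has at most $2/\tau$ nonzero summands. By (a), the Gram matrix of the corresponding vectors has norm at most $CD(1+\sigma/\tau)\le CD\lambda$. Lemmas A.3 and A.2(ii) bound the expected squared norm of this term by $CD\lambda^{-5}\omega\Gamma_s=C\sigma D\,\Gamma_s/\lambda$.

For the last two terms, Lemma A.3 gives $w_{\max}\le1/2$ at both times. Conditional independence, (5) and Lemma A.2(ii) give

$$\mathbb E\big[\|m^{\mathrm{lt}}(t)\|^2;\,w_{\max}\le\tfrac12\big]\le CD\tau\Gamma_t+\frac CD\,\mathbb E\xi_{j_*}^2+\text{negligible}\le C\sigma D\,\Gamma_t/\lambda+C.$$

By Lemma A.2(i), the KL divergence is at most $CL^3/\lambda+CT=o(1)$. We can therefore couple the processes, with the same words, so that with probability $1-o(1)$ they agree up to $s_*$ and their state there is typical and has no tie. There are two cases.

- Suppose that $w_{\max}(s_*)\ge\omega$. Lemma A.3 gives $w_{\max}(s_*)\le2\omega$, so (f) implies $c_0\sigma<s_*<T/2$. By Lemma A.4, the same word has weight at least $1-D^{-2}$ at time $T$ in both processes.
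- Otherwise $s_*=T$. The states agree, and by (f) the background has weight at least $1-D^{-2}$.

Finish the exact process with a draw from the joint posterior at time $T$. This draw has law $q$. The sampler finishes with a draw from the factorized posterior. In both cases above, the two draws are within $1/D$ in total variation of the same product measure. Hence $\mathbb E\,\mathrm{TV}(q,\hat q)=o(1)$, uniformly in the weights. ∎

## Appendix B: The lower bound for diffusions

### B.1 The Zipf target

Put $R=H/2$. Let $\Pi$ be a Poisson process of pairs $(c,a)$ with intensity

$$\mu(dc,da)=U(dc)\,\frac{da}{Ra^2},\qquad e^{-2R}\le a\le e^{-R},$$

and let $q\propto U+\sum_\Pi a\,\delta_c$. The sum $\sum_\Pi a$ has mean one and variance at most $e^{-R}$, and $\mathbb E|\Pi|\le e^H/R$. With probability $1-o(1)$, the target therefore has the form (2) and gives its words mass at least $\frac12-o(1)$. It suffices to bound the probability that the sampler outputs a word.

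Let $\nu_n(y|x)\propto p_n(x|y)$ be the token posterior under the uniform prior. The *null process* is the sampler for the target $U$. It is independent of $\Pi$, and its tokens move independently with kernels

$$\bar P_n(x'|x)=\sum_y\nu_n(y|x)P_n(x'|x,y).$$

Write $\mathbb E^0$ for its expectation. We use the Hellinger distance $\mathsf d(\nu,\nu')^2=1-\sum_y\sqrt{\nu(y)\nu'(y)}$, and define the information at step $n$ by

$$I_n=\sum_i\mathbb E^0\,\mathsf d\big(\nu_n(\cdot|X_n^i),\nu_\circ\big)^2.$$

Fix a state, and let $\nu=\bigotimes_i\nu^i$ be its null posterior. A point $(c,a)$ has *weight* $v=aK^D\nu(c)$. Put $V=\sum_\Pi v$ and $f(c)=\mathbf 1[c^i=y]-\nu^i(y)$. The true posterior satisfies

$$m^i(y)-\nu^i(y)=\frac{\sum_\Pi vf}{1+V}.$$

For any product measure $\nu$, a change of variables gives

$$\int_{v>0}F(c,v)\,d\mu=\frac1R\sum_c\nu(c)\int_{K^D\nu(c)e^{-2R}}^{K^D\nu(c)e^{-R}}F(c,v)\,\frac{dv}{v^2}.\tag{8}$$

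**Lemma B.1.** *We have $\int vf\,d\mu=0$. For $\tau>0$ and $p\in\{3/2,2\}$,*

$$\mu(v>\tau)\le\frac1{R\tau},\qquad \int_{v\le\tau}|vf|^p\,d\mu\le\frac{C\nu^i(y)\tau^{p-1}}R,\qquad \Big|\int_{v\le\tau}vf\,d\mu\Big|\le\frac{C\nu^i(y)^{2/3}}R.$$

*Moreover,*

$$\int\sqrt v\,d\mu\le e^R\prod_i\sum_y\sqrt{\nu^i(y)/K},\qquad \int v^2\,d\mu\le e^{-R}\prod_i\Big(K\sum_y\nu^i(y)^2\Big).\tag{9}$$

*Proof.* All claims except the bound on the truncated mean follow by direct integration. By (8), that mean equals $R^{-1}\mathbb E_{c\sim\nu}[f(c)\,\psi(\log\nu(c))]$ for a 1-Lipschitz function $\psi$. Conditioning on the other coordinates bounds its absolute value by

$$\frac{\nu^i(y)}R\sum_z\nu^i(z)\Big|\log\frac{\nu^i(y)}{\nu^i(z)}\Big|\le\frac{\nu^i(y)}R\log\frac K{\nu^i(y)}\le\frac{C\nu^i(y)^{2/3}}R.\qquad∎$$

### B.2 Proof of Theorem 2

We may assume $N\le R$. Put $\tau=(N/R)^{4/5}\in[1/R,1]$.

**The information gained in a step.** For a diffusion, and for $y$ with $\nu_n(y|x)>0$,

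$$P_n(x'|x,y)=\bar P_n(x'|x)(1+\phi_y),\qquad \phi_y=\frac{\nu_{n+1}(y|x')}{\nu_n(y|x)}-1.$$

The null posteriors are martingales under the null process. Let $\Psi(r)=\min(r^2,|r|^{3/2})$. Since $\phi_y$ has conditional mean zero and $|\phi_y|\le1/\nu^i(y)$,

$$I_{n+1}-I_n=\frac1{2\sqrt K}\sum_{i,y}\mathbb E^0\Big[\sqrt{\nu^i(y)}\big(\sqrt{1+\phi_y}-1\big)^2\Big]\ge c\sum_{i,y}\mathbb E^0\big[\nu^i(y)\Psi(\phi_y)\big].\tag{10}$$

**The cost of a step.** Call a state *good* if $V\le2$ and every weight is at most $\tau$. The sum of the weights below $\tau$ has mean at most one and variance at most $\tau/R$. A state independent of $\Pi$ is therefore bad with probability at most $2/(R\tau)$.

Let the *truncated sampler* use the true posterior at good states and the null posterior elsewhere. At a good state, its transition for token $i$ has density $1+r$ with respect to $\bar P_n$, where

$$r=\frac{\sum_yF_y\phi_y}{1+V},\qquad F_y=\sum_{\Pi,\ v\le\tau}vf.$$

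Since $m^i\ge\nu^i/3$, we have $1+r\ge1/3$. The KL divergence between the two transitions, in either direction, is thus at most $C\,\mathbb E\Psi(r)$.

The von Bahr–Esseen inequality, applied to a Poisson sum, states that $\mathbb E|\sum_\Pi F-\int F\,d\mu|^p\le2\int|F|^p\,d\mu$ for $1<p\le2$. With Lemma B.1 it gives

$$\mathbb E|F_y|^p\le C\nu^i(y)\sqrt\tau/R,\qquad p\in\{3/2,2\}.$$

Now use $\Psi(r)\le C\sum_y\Psi(F_y\phi_y)$ and (10). If $X_n$ has the null law and is independent of $\Pi$, then the expected KL divergence of step $n$, in either direction, is at most

$$C\sqrt\tau\,(I_{n+1}-I_n)/R.\tag{11}$$

Let $n_1$ be the first index with $I_{n_1}\ge4R$. It exists because $I_N=D(1-K^{-1/2})\ge4R$.

**Before $n_1$.** Sum (11) with the null law as the first argument of KL, and apply Pinsker's inequality. The true sampler can be coupled to agree with the null process through index $n_1-1$, visiting only good states, except with probability

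$$C\tau^{1/4}+\frac{2N}{R\tau}\le C(N/H)^{1/5}.$$

**The step to $n_1$.** By (9) and $\sqrt V\le\sum_\Pi\sqrt v$, the event $A=\{V_{n_1}>e^{-R}\}$ has null probability at most $e^{3R/2-I_{n_1}}\le e^{-I_{n_1}/2}$. For any two laws,

$$\mathbb P(A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P^0)+\log2}{\log(1/\mathbb P^0(A))}.$$

By (11), one truncated step from the null law therefore reaches $A$ with probability at most $C/R$.

**After $n_1$.** Given $\Pi$, the total weight $V_n$ is a nonnegative martingale under null transitions. Starting below $e^{-R}$, it stays below $e^{-R/2}$ except with probability $e^{-R/2}$. Until then, a true step and a null step differ by at most $De^{-R/2}$ in total variation. Outputting a word would force $V_N\ge e^{-2R}K^D\ge1$.

The sampler thus outputs a word with probability at most $C(N/H)^{1/5}+o(1)$. ∎

## Appendix C: Lower bounds for arbitrary velocities

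### C.1 Chains with few states cannot amplify small biases

**Lemma C.1.** *Fix $M$. Consider two time-inhomogeneous Markov chains on at most $M$ states, with the same starting state and at most $D$ steps. Suppose that their kernels agree entrywise within a factor $e^{\pm\rho}$, where $\rho L^{3M}\le1$. Then their final laws satisfy*

$$\pi'(z)\le\exp\big(\rho L^{3(M-1)}\big)\,\pi(z)+\text{negligible},$$

*and the same holds with $\pi$ and $\pi'$ exchanged.*

*Proof.* We use induction on $M$, the case $M=1$ being trivial. Add unreachable states so that there are exactly $M$ at every step.

From each state, designate a most likely move of the first chain as the *default*. Let $a_n$ be the largest probability, over states, that this chain makes a non-default move at step $n$. Divide time into consecutive blocks with $\sum a_n\in[L^2,L^2+1]$. The last block may have a smaller sum.

A default move has log-likelihood ratio $O(\rho a_n)$ between the chains, and any other move has log-likelihood ratio at most $\rho$ in absolute value. Under either chain, a block contains at most $20L^2$ non-default moves outside a negligible event. Conditioning on this changes the block kernels negligibly and makes them agree within a factor $e^{\pm\rho_1}$, where $\rho_1=C\rho L^2$.

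Next, realize each step of either chain as a random map, choosing the images of the states independently. Consider a state attaining $a_n$. Given the other images, injectivity requires this state to take one specified image. The map is therefore non-injective with probability at least $a_n/e$. Outside a negligible event, the composition over a full block has at most $M-1$ values.

Pass from the first chain to the second by changing the odd blocks and then the even blocks. In each comparison, condition on the random maps in the shared blocks. Observed at the ends of the full shared blocks, the two chains have at most $M-1$ states, and their kernels agree within $e^{\pm\rho_1}$. The induction hypothesis applies to them. At most one differing block remains at the end. The total exponent is at most

$$2\rho_1\big(L^{3(M-2)}+1\big)\le\rho L^{3(M-1)}.\qquad∎$$

### C.2 A general lower bound

Fix $M=|\mathcal X|$ and $\eta\in(0,1]$, and let $0<\gamma\le1$. Call step $n$

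- *regular* if every $\nu_n(y|x)$ lies in $\{0\}\cup[\eta,1]$, and the null posteriors of any two states are either equal or at Hellinger distance at least $\gamma$;
- *silent* if $I_n\le R/(16K)$ or $I_n\ge4R$.

**Proposition C.2.** *Let $L^2\le H\le D/8$. Suppose either that all steps are regular, or that $\gamma\le\sigma$ and each step is regular or silent. If $N\le\gamma HL^{-3M-8}$, then on the Zipf target the sampler outputs a word with probability $o(1)$.*

*Proof.* Put $\rho=\gamma L^{-3M-3}$ and $\tau=D^{-10}$. Then $1\le N\le\rho R/L^4$.

**Step 1: a surrogate sampler.** Let $v_n$ be the weight function at the state $X_n$, and put

$$E_n=\bigcup_{k\le n}\{v_k>\tau\},\qquad W_n=\sum_{\Pi\cap E_n}v_n.$$

Points of $\Pi\cap E_n$ are called *revealed*. At a regular step with $W_n\le\eta\rho/4$, the surrogate computes the posterior after replacing the unrevealed points by their intensity $\mu|_{E_n^c}$. At all other steps it uses the null posterior.

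The surrogate uses only revealed points. Given its history, the unrevealed points therefore remain Poisson with intensity $\mu$ on the unexplored region. Both $\mu(E_n)$ and $\mathbb E|\Pi\cap E_n|$ are at most $(N+1)/(R\tau)$.

By Lemma B.1 and (8),

$$\Big|\int_{E_n^c}v_nf\,d\mu\Big|\le\frac CR+\int_{\tau/D<v_n\le\tau}v_n\,d\mu+\frac\tau D\,\mu(E_n)\le\frac{CL}R=o(\rho).$$

The surrogate posterior thus differs from $\nu^i(y)$ by at most $\eta\rho/2$, and it vanishes where $\nu^i$ does. Its token kernels are always within a factor $e^{\pm\rho}$ of $\bar P_n$. All expectations below, other than $\mathbb E^0$, refer to the surrogate.

**Step 2: a product bound.** For $F\ge0$, let $\mathcal S_{n,k}F(x)$ be the supremum of $\mathbb EF(X_k)$ over single-token chains that start from $x$ at step $n$ and have kernels within $e^{\pm\rho}$ of the null kernels. Tokens move independently given $\Pi$ and the history. Backward induction therefore gives

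$$\mathbb E\Big[\prod_iF_i(X_k^i)\,\Big|\,\Pi,X_0,\dots,X_n\Big]\le\prod_i\mathcal S_{n,k}F_i(X_n^i).\tag{12}$$

For $0\le F\le1$ and any constant $F_*\in[0,1]$, Lemma C.1 gives

$$\mathcal S_{n,k}F(x)\le\mathbb E_x^0F+\gamma L^{-3}\,\mathbb E_x^0|F-F_*|+\text{negligible}.\tag{13}$$

We apply this to $F=\nu_k(y|\cdot)^\theta$ with $\theta\in[1/2,2]$, using $|\nu(y)^\theta-\nu'(y)^\theta|\le C\,\mathsf d(\nu,\nu')$.

**Step 3: silent steps.** Suppose that step $n$ is not regular. Then it is silent and $\gamma\le\sigma$. We show that $\mathbb E|m^i(y)-\nu^i(y)|$ is negligible. Apply (12) and (13) from step zero with $F_*=K^{-\theta}$, and integrate over $(c,a)$ as in (9).

If $I_n\ge4R$, this gives

$$\mathbb E\sum_\Pi\sqrt{v_n}\le C\exp\big(R-I_n+C\gamma L^{-3}\sqrt{DI_n}\big)\le Ce^{-R}.$$

The claim follows because $|m^i(y)-\nu^i(y)|\le\sqrt V$.

If $I_n\le R/(16K)$, use $K\sum_y\nu(y)^2\le1+8K\,\mathsf d(\nu,\nu_\circ)^2$. Both $\mathbb E\sum_\Pi v_n^2$ and $\mathbb E\int v_n^2\,d\mu$ are then at most

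$$C\exp\big(-R+8KI_n+C\gamma L^{-3}\sqrt{DI_n}\big)\le e^{-R/3}.$$

Since $\int v_nf\,d\mu=0$,

$$\sum_\Pi v_nf=\sum_{\Pi\cap E_n}v_nf-\int_{E_n}v_nf\,d\mu+\Big(\sum_{\Pi\setminus E_n}v_nf-\int_{E_n^c}v_nf\,d\mu\Big).$$

The first two terms are negligible in mean by Cauchy–Schwarz and the polynomial bounds of Step 1. The third is conditionally centered, with conditional variance at most $\int v_n^2\,d\mu$.

**Step 4: regular steps.** Fix a regular step $k$. We claim that

$$\mathbb E\min(W_k,1)\le CL^3/R.\tag{14}$$

For a token in state $x$ at step $n\le k$, write

$$\nu=\nu_n(\cdot|x),\qquad \nu'=\nu_k(\cdot|X_k),\qquad e_n(x)=\mathbb E_x^0\,\mathsf d(\nu,\nu')^2.$$

Let $\nu_*$ be a step-$k$ null posterior closest to $\nu$. If $\nu'\ne\nu_*$, then $\gamma\le\mathsf d(\nu',\nu_*)\le2\,\mathsf d(\nu',\nu)$. In all cases, therefore, $\mathsf d(\nu',\nu_*)\le4\,\mathsf d(\nu',\nu)^2/\gamma$. Taking $F_*=\nu_*(y)^\theta$ in (13) gives

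$$\mathcal S_{n,k}[\nu'(y)^\theta](x)\le\mathbb E_x^0\,\nu'(y)^\theta+CL^{-3}e_n(x)+\text{negligible}.\tag{15}$$

Let $n_0$ be the first $n$ with $\sum_ie_n(X_n^i)\le L^2$. This is a stopping time, and $n_0\le k$ because $e_k=0$.

*Points revealed before $n_0$.* Consider the points first revealed at a step $n<n_0$. Condition on the history just before they are revealed. By (8), (12) and (15), their expected sum of $\sqrt{v_k}$ is at most

$$\frac1R\int_\tau^\infty v^{-3/2}dv\ \prod_i\sum_y\sqrt{\nu^i(y)}\;\mathcal S_{n,k}\big[\sqrt{\nu'(y)}\,\big](X_n^i)\le\frac C{R\sqrt\tau}\,e^{-L^2/2}.$$

This is negligible, also after summing over $n$.

*The remaining points.* At step $n_0$, define $\bar\nu^i=(1-1/D)\nu^i+\nu_\circ/D$, and let $\bar v$ be the weight associated with this product measure. Put $\epsilon=L^{-3}$ and $\Phi(v)=\min(v^{1+\epsilon},v^{1-\epsilon})$.

Bound $\Phi(v_k)$ by $v_k^{1+\epsilon}$ when $\bar v\le1$, and by $v_k^{1-\epsilon}$ otherwise. By (8) and (12), the conditional expected sum of $\Phi(v_k)$ over the remaining points is at most

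$$\frac1{\epsilon R}\sum_\pm\prod_i\sum_y\bar\nu^i(y)^{\mp\epsilon}\,\mathcal S_{n_0,k}\big[\nu'(y)^{1\pm\epsilon}\big](X_{n_0}^i).\tag{16}$$

For $0\le r\le KD$, we have

$$r^{1\pm\epsilon}-1-(1\pm\epsilon)(r-1)\le C\epsilon(r\log r-r+1)\le C\epsilon L(\sqrt r-1)^2,$$

where the first inequality follows by comparing second derivatives. Apply this with $r=\nu'(y)/\bar\nu^i(y)$. Also use $\bar\nu^i(y)^{\mp\epsilon}\le2$, $\mathsf d(\nu^i,\bar\nu^i)^2\le1/D$ and (15). Each factor in (16) is then at most

$$1+CL^{-2}\big(e_{n_0}(X_{n_0}^i)+1/D\big).$$

By the definition of $n_0$, the products are bounded. Hence (16) is at most $CL^3/R$.

Finally, $\min(v,1)\le\sqrt v$ and $\min(v,1)\le2\Phi(v)+D^{-20}$, and the expected number of revealed points is at most $D^{11}$. Combining the two groups proves (14).

**Step 5: coupling.** By (14), the probability that $W_k>\eta\rho/4$ at some regular step is at most $CNL^3/(\rho R)=o(1)$.

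At the other regular steps, the true and surrogate posteriors differ only through centered Poisson sums of variance at most $\tau/R$. Their transitions on the whole sequence thus differ by $O(D\sqrt\tau)=O(D^{-4})$ in expected total variation. At the remaining steps the difference is negligible, by Step 3. The two samplers can therefore be coupled to agree with probability $1-o(1)$.

The last index $N$ is regular, and outputting a word forces $W_N\ge1$. This has probability $o(1)$. ∎

### C.3 Proof of Theorem 3

For a nondegenerate path, every state satisfies $\mathsf d(\nu_t(\cdot|x),\nu_\circ)\le Ct$. Steps with $t\le c\sigma$ are therefore silent.

As $t\to1$, the squared distance tends to $1-K^{-1/2}>1/4$ for every state. Since $4R\le D/4$, there is a fixed $\bar t<1$ such that steps with $t\ge\bar t$ are silent too.

On $[c\sigma,\bar t\,]$, the null posteriors are bounded below by a constant. Their cross-ratios equal those in (3), so the posteriors of distinct states are at distance at least $c'\sigma$. Proposition C.2 applies with $\gamma=\min(c',1)\sigma$.

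On the mask path, every null posterior is uniform or a point mass. All steps are then regular with constant $\eta$ and $\gamma$. ∎

### C.4 Proof of Theorem 4

For a consistent design, a null token at step $n$ has law $K^{-1}\sum_yp_{t_n}(\cdot|y)$. Hence $I_n=D\,\iota(t_n)$, where $\iota$ is a continuous function determined by the path.

On each analytic piece, consider the entries $p_t(x|y)$ and the $2\times2$ minors of this matrix. Each vanishes either identically or at finitely many times. Call these isolated zeros, together with the endpoints of the pieces, *exceptional*.

Choose $\alpha\in(0,1/8]$ so small that $[\alpha/(32K),\,2\alpha]$ contains no value taken by $\iota$ at an exceptional time. The preimage of this interval under $\iota$ is compact and avoids the exceptional times. On it, the nonzero posterior entries and the nonzero distances between posteriors are bounded below by positive constants.

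Take $H=\alpha D$. Steps in this preimage are regular with constant $\eta$ and constant $\gamma\le\sqrt\alpha$. All other steps are silent. Proposition C.2 completes the proof. ∎
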